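# Bayesian Additive Regression Kernels Can Select Irrelevant Binary Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Additive Regression Kernels (BARK) select features through priors on the scale parameters of a Gaussian kernel. We show that this selection is inconsistent under the recommended hyper-parameters. For mean functions made of an odd-degree polynomial in one covariate and enough linear terms in others, we find the exact order of the marginal likelihood of every model containing the truth, and the posterior order of every scale parameter. When the mean is $x_1^3+x_2+x_3$, BARK with selection and different weights includes every irrelevant binary covariate with posterior probability tending to one. Without selection, it gives such covariates scale parameters of order $n$ times those of $x_2$ and $x_3$. Both selection priors are already inconsistent in simple linear regression. In contrast, irrelevant continuous covariates are discarded for every polynomial mean. Making the gamma shape parameter independent of the model size restores consistency for every polynomial mean.

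**Key words:** Bayes factor; Feature selection; Flat limit; Kernel regression; Lévy random field; Marginal likelihood.

## 1 Introduction

Given responses $y_1,\dots,y_n$ and covariate vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, one often wants to know which covariates the mean response depends on. The BARK model of Ouyang, Clyde and Wolpert (2008) writes the mean as

$$
f(\mathbf x)=\beta_0+\sum_j\beta_j\exp\Big\{-\sum_{l=1}^p\lambda_l(x_l-\chi_{jl})^2\Big\}, \tag{1}
$$

with a random number of kernels, heavy-tailed coefficients, and centers $\boldsymbol\chi_j$ at data points. Covariate $l$ is selected when $\lambda_l>0$, and the size of $\lambda_l$ is read as its importance. The authors propose four priors for $\boldsymbol\lambda$, calibrated so that $\sum_l\lambda_l$ has the same gamma distribution however many covariates are selected.

Theory for kernel expansions has concentrated on their support (Pillai *et al.*, 2007; Wolpert *et al.*, 2011) and on estimation rates (de Jonge and van Zanten, 2010; Naulet and Rousseau, 2016). We know of no result on which features BARK selects. The closest theorem is that of Jiang and Tokdar (2021), who prove selection consistency for Gaussian process regression. They assume Gaussian covariates, a mean of limited smoothness, and a common scale parameter bounded away from zero. Piironen and Vehtari (2016) and Paananen *et al.* (2019) found empirically that Gaussian process scale parameters favor nonlinear effects over equally relevant linear ones.

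The regime that matters here is $\boldsymbol\lambda\to0$, in which Gaussian kernels with diverging coefficients reproduce polynomials. This *flat limit* is known from interpolation (Driscoll and Fornberg, 2002), and Barthelmé *et al.* (2023) analyze it for Gaussian process regression with a fixed sample. BARK's Cauchy coefficients reach the flat limit at a prior cost that is only a power of $n$.

In this paper, we compute that power for a family of polynomial means. Fractional powers are familiar from singular parametric models (Watanabe, 2009), but here the number of kernels is unbounded and the dominant coefficients diverge. The exponent turns out to depend on the selected covariates only through an *average* of costs attached to them. A binary covariate has the lowest cost, so including it can increase the marginal likelihood by a power of $n$, even if it is independent of everything else.

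Section 2 specifies the model. Section 3 gives the exponent, its consequences and a consistent modification of the prior. Section 4 works through an example, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Bayesian Additive Regression Kernels

### 2.1 Kernels and Coefficients

We use the continuous approximation to the Cauchy random field, equations (9) and (14) of Ouyang *et al.* (2008) with $\alpha=1$ and fixed $\gamma,\epsilon>0$. There are $J\sim\mathrm{Po}(\gamma/\epsilon)$ atoms with independent Cauchy masses of scale $\epsilon$. Each is assigned uniformly at random to one of the $n$ data points or to the intercept.

We merge atoms with the same location, so the centers in (1) are distinct data points. A location holding $n_i$ atoms then has a Cauchy coefficient of scale $n_i\epsilon$. The proofs apply equally to the scale $\sqrt{n_i}\,\epsilon$ in their equation (15).

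### 2.2 Feature Selection

Let $S=\{l:\lambda_l>0\}$ and $s=|S|$. With the recommended shape $a_\lambda=1$ and any rate $b_\lambda>0$, the priors given $S$ are

$$
\text{equal weights:}\qquad \lambda_l=\lambda\ \ (l\in S),\quad \lambda\sim\mathrm{Ga}(1,sb_\lambda), \tag{2}
$$

$$
\text{different weights:}\qquad \lambda_l\overset{iid}{\sim}\mathrm{Ga}(1/s,b_\lambda)\ \ (l\in S). \tag{3}
$$

Without selection, $S=\{1,\dots,p\}$. With selection, $S$ has a beta-binomial prior, of which we use only that every subset has a fixed positive probability. We write $\Pi_S$ for the prior given $S$.

### 2.3 Sampling Assumptions

The dimension $p$ is fixed. The $\mathbf x_i$ are independent copies of a vector $\mathbf X$ with independent coordinates. Each coordinate is either *continuous*, meaning $\mathrm{Un}(0,1)$, or *binary*, meaning a nondegenerate Bernoulli variable. We keep the covariates on these scales. The responses are

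$$
y_i=f_0(\mathbf x_i)+\xi_i,\qquad \xi_i\overset{iid}{\sim}\mathrm{No}(0,1),
$$

where $f_0$ is a nonconstant polynomial in the continuous covariates. Let $S_0$ be the set of covariates on which it depends.

The noise precision $\phi=1$ is treated as known. The prior $1/\phi$ suggested for BARK would give an improper posterior: all $n$ kernels are present with positive prior probability, so the marginal likelihood does not vanish as $\phi\to\infty$. See Dixit and Roy (2020) for related improprieties.

Let $R(f)$ be the likelihood ratio of $f$ to $f_0$, and put $Z_S=\int R\,d\Pi_S$. Bayes factors are ratios of the $Z_S$. We write $U_n\asymp_P u_n$ when $U_n/u_n$ and its reciprocal are bounded in probability.

## 3 Large-Sample Feature Selection

### 3.1 The Marginal Likelihood

Consider

$$
f_0(\mathbf x)=h(x_1)+\sum_{l=2}^d\theta_lx_l,\qquad \theta_l\neq0,\quad \deg h=k\ \text{odd},\quad d\ge \tfrac32k(k-1)-6. \tag{4}
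$$

This includes every linear mean, and every cubic $h$ accompanied by at least two linear terms. Assign the costs

$$
w_l=\begin{cases}
1,& l=1,\\
k,& 2\le l\le d,\\
k+1,& l>d\text{ and }X_l\text{ continuous},\\
1,& l>d\text{ and }X_l\text{ binary}.
\end{cases}
$$

**Theorem 1.** *Let $f_0$ satisfy (4), let $S\supseteq S_0$, and use different weights (3). Then*

$$
Z_S\asymp_P n^{-\kappa(S)/2},\qquad
\kappa(S)=\kappa_0+\frac1{|S|}\sum_{l\in S}w_l,\qquad
\kappa_0=\frac{(k+1)(3k+2)}2+d-1. \tag{5}
$$

*Moreover, for each $l\in S$ and every sequence $L_n\to\infty$,*

$$
\Pi_S\big(L_n^{-1}\le n^{w_l/2}\lambda_l\le L_n\mid\text{data}\big)\to1\quad\text{in probability}.
$$

The proof is in Appendix B. To interpret the costs, put $\delta=n^{-1/2}$. The cheapest fit to $h$ with accuracy $\delta$ uses $k+1$ kernels, with $\lambda_1$ of order $\delta$ and coefficients of order $\delta^{-k}$ that nearly cancel. A linear effect then needs $\lambda_l$ of order $\delta^k$. An irrelevant continuous covariate disturbs the cancellation unless $\lambda_l=O(\delta^{k+1})$.

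For a binary covariate, all the centers share a value with probability bounded away from zero. Its kernel factor then comes out of the sum, and $\lambda_l=O(\delta)$ suffices. The main work in the proof is to show that no other configuration does better.

### 3.2 Consequences

#### 3.2.1 BARK with different weights

Apply Theorem 1 with $S=\{1,\dots,p\}$ and $k\ge3$. The scale parameter of an irrelevant binary covariate exceeds that of each linear covariate by a factor of order $n^{(k-1)/2}$, however large the slopes are. It has the same order as $\lambda_1$, the largest scale parameter of a relevant covariate.

#### 3.2.2 BARK with selection and equal weights

**Theorem 2.** *Let $f_0$ be linear in $d\le4$ covariates, and use equal weights (2). If $S$ consists of $S_0$ and any set of binary covariates, then $Z_S\asymp_P n^{-(d+5)/2}$.*

The posterior odds of each such $S$ against $S_0$ are therefore $\asymp_P1$. One irrelevant binary covariate prevents the posterior probability of $S_0$ from tending to one.

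#### 3.2.3 BARK with selection and different weights

**Corollary 1.** *Let $f_0$ satisfy (4), and use selection with (3). Suppose that there are $r\ge1$ binary covariates, and let $S^*$ consist of these and $S_0$.*

*(a) If $k\ge3$, then $\Pi(S=S^*\mid\text{data})\to1$ in probability, and*

$$
Z_{S^*}/Z_{S_0}\asymp_P n^{(k-1)(d-1)r/\{2d(d+r)\}}.
$$

*(b) If $k=1$, each of the $2^r$ sets between $S_0$ and $S^*$ has posterior probability $\asymp_P1$.*

*Proof.* Sets not containing $S_0$ are negligible by Theorem 3(a) below. For the other sets and $k\ge3$, the average in (5) lies strictly between $1$ and $k+1$. It decreases when a binary covariate is added or an irrelevant continuous one is removed, so $S^*$ is its unique minimizer. For $k=1$, it takes its minimum value $1$ exactly when $S\subseteq S^*$. ∎

The inconsistency extends beyond independent binary covariates. The value of $Z_{S_0}$ does not involve the irrelevant columns. The lower bound for $Z_{S_0\cup\{l\}}$ in Appendix B.2 needs only that $X_l$ is bounded and takes some fixed value with positive probability on every box of relevant covariates. It therefore also applies to categorical and zero-inflated covariates with this property.

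### 3.3 A Consistent Prior

The average in (5) comes from the shape $1/s$ in (3): adding a covariate makes small values of all the other scale parameters more probable. This suggests replacing (3) by

$$
\lambda_l\overset{iid}{\sim}\mathrm{Ga}(a,b_\lambda)\ \ (l\in S),\qquad a>0\text{ not depending on }S. \tag{6}
$$

**Theorem 3.** *Let $f_0$ be any nonconstant polynomial in the continuous covariates.*

*(a) Under selection with (2) or (3), the posterior probability that $S$ contains $S_0$ and no irrelevant continuous covariate tends to one in probability.*

*(b) Under selection with (6), $\Pi(S=S_0\mid\text{data})\to1$ in probability.*

The proof is in Appendix C. It allows arbitrary degrees and interactions.

## 4 An Example

Let $f_0=x_1^3+x_2+x_3$, with $X_4$ binary and $X_5$ continuous. The costs are $(1,3,3,1,4)$, and Table 1 gives the Bayes factors.

| $S$ | Average cost | Order of $Z_S/Z_{S_0}$ |
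|---|---|---|
| $\{1,2,3\}$ | $7/3$ | $1$ |
| $\{1,2,3,4\}$ | $2$ | $n^{1/6}$ |
| $\{1,2,3,5\}$ | $11/4$ | $n^{-5/24}$ |
| $\{1,2,3,4,5\}$ | $12/5$ | $n^{-1/30}$ |

Table 1: Bayes factors for BARK with selection and different weights.

Without selection, $(\lambda_1,\dots,\lambda_5)$ has posterior order $(n^{-1/2},n^{-3/2},n^{-3/2},n^{-1/2},n^{-2})$. Posterior box plots will eventually place $X_4$ far above $X_2$ and $X_3$.

## 5 Discussion

Fixing the prior of $\sum_l\lambda_l$ keeps BARK's kernels comparable across models before the data are seen. With different weights, it also rewards the inclusion of any covariate that is cheaper to suppress than the average one. With equal weights, a binary covariate can be included at a bounded cost. Prior (6) removes both effects for polynomial means, without changing the kernel or the random field.

The results concern the exact posterior with $p$, $\gamma$ and $\epsilon$ fixed. They do not say at what sample size the flat regime takes over, or how quickly a reversible-jump sampler finds it. The condition on $d$ in (4) is sufficient, and we do not claim it is necessary. We have not determined the exponent for even $k$, where the intercept can take part in the cancellation. Non-polynomial means and classification remain open.

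# Appendices

## A Preliminary Lemmas

Constants $c,C>0$ may change from line to line. They do not depend on $n$, on $\delta$, or on the parameters in (1). Let $\mathbb X$ be the support of $\mathbf X$, and let $\|\cdot\|$ be the $L_2$ norm for its law. Let $\|g\|_M$ be the largest supremum on $\mathbb X$ of the absolute derivatives of $g$ of orders $0,\dots,M$ in the continuous covariates.

Write $\bar\Pi_S$ for the joint law of the design and a prior draw. Under $\bar\Pi_S$, given the counts $n_i$, the centers are independent copies of $\mathbf X$, independent of the coefficients and of $\boldsymbol\lambda$.

We use two standard facts (see Ghosal and van der Vaart, 2017). First, for any event $E$ defined by the design and parameters,

$$
\mathbb E\int_E R\,d\Pi_S=\bar\Pi_S(E). \tag{7}
$$

Second,

$$
\Pi_S(\|f-f_0\|_0\le Cn^{-1/2})=O_P(Z_S). \tag{8}
$$

Equation (7) is Fubini's theorem. For (8), the prior average of $\log R$ over the ball is normal with bounded mean and variance given the design, and Jensen's inequality applies.

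Fix a continuous $l\in S$, let $t=x_l$ range over $[0,1]$, and hold the other coordinates fixed. On this segment,

$$
f-\beta_0=\sum_j b_je^{-\lambda(t-t_j)^2},\qquad \lambda=\lambda_l,\quad t_j=\chi_{jl}, \tag{9}
$$

where $b_j$ is $\beta_j$ times a factor in $(0,1]$. Given the counts, centers and $\boldsymbol\lambda$, the $b_j$ are independent with densities at most $J\epsilon/(\pi b^2)$.

Put $\lambda_*=\min(\lambda,1)$ and

$$
T=t+\frac1{2\lambda}\frac d{dt}.
$$

The $j$th term of (9) is an eigenfunction of $T$ with eigenvalue $t_j$. Let $\mathcal P_i$ be the set of monic polynomials of degree $i$ with all roots in $[0,1]$. For $P\in\mathcal P_i$,

$$
\sup_{[0,1]}|P(T)g|\le C\lambda_*^{-i}\|g\|_{C^i[0,1]}. \tag{10}
$$

**Lemma 1.** *Fix $N\ge1$. Let $g$ be smooth, with $\sup|P(T)g|\ge L>0$ for all $P\in\mathcal P_{N-1}$. Let $\delta\le cL\lambda_*^{N-1}$, with $c$ small enough, and let $E$ be the event that (9) is within $\delta$ of $g$ in $C^{N-1}[0,1]$.*

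*(a) On $E$ there are distinct indices $j_1,\dots,j_N$ such that $|b_{j_1}|=\max_j|b_j|$ and*

$$
|b_{j_i}P_{i-1}(t_{j_i})|\ge \frac L{2J}\quad(1\le i\le N),\qquad P_i(t)=\prod_{i'\le i}(t-t_{j_{i'}}). \tag{11}
$$

*(b) Given the counts, $\beta_0$ and $\boldsymbol\lambda$, the probability of $E$ is at most*

$$
CJ^{4N}\delta^N\lambda_*^{-N(N-1)/2}L^{-2N}.
$$

*Proof.* (a) We use a weighted version of Leja ordering (see Reichel, 1990). Choose $j_i$ to maximize $|b_jP_{i-1}(t_j)|$, and call the maximum $\ell_i$. All $t_j$ lie in $[0,1]$, so $\ell_1\ge\dots\ge\ell_N$. Applying $P_{N-1}(T)$ to (9) and using (10) gives $J\ell_N\ge L/2$. This proves (11), which forces the indices to be distinct.

(b) Fix one of the at most $J^N$ index sequences, and condition on the centers and the other coefficients. Consider the functionals $F\mapsto(P_{i-1}(T)F)(t_{j_i})$ for $1\le i\le N$. They act on $(b_{j_1},\dots,b_{j_N})$ through a triangular matrix with diagonal entries $P_{i-1}(t_{j_i})$. By (10), $E$ confines these coefficients to a set of volume at most

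$$
C\delta^N\lambda_*^{-N(N-1)/2}\Big/\prod_i|P_{i-1}(t_{j_i})|.
$$

Where (11) holds, their joint density is at most $CJ^{3N}L^{-2N}\prod_iP_{i-1}(t_{j_i})^2$. Multiply the two bounds and use $|P_{i-1}|\le1$. ∎

**Lemma 2.** *Let $f_0$ be a nonconstant polynomial. Fix $S$, one of the priors (2), (3), (6), and integers $A,M\ge1$. There are $C_1,C_2>0$ and $0<\eta<1/2$ with the following properties, where $\delta_n=n^{-1/2}(\log n)^{C_2}$.*

*(a) We have $\int_{G_n^c}R\,d\Pi_S=O_P(n^{-A})$, where $G_n$ is defined by*

$$
J\le \frac{C_1\log n}{\log\log n},\qquad \sum_{j\ge0}|\beta_j|\le n^{C_1},\qquad \max_l\lambda_l\le C_1\log n,
$$

$$
\|f-f_0\|_M\le\delta_n,\qquad \lambda_l\le n^{-\eta}\ \text{ for all continuous }l.
$$

*(b) Let $\mathcal F_n$ consist of the functions (1) with $\sum_{j\ge0}|\beta_j|\le2n^{C_1}$, with $\lambda_l\le n^{-\eta}$ for continuous $l$, and with $\|f-f_0\|\le2\delta_n$. There are random functions $W_n$ with $\|W_n\|=O_P(1)$ such that, uniformly on $\mathcal F_n$,*

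$$
\log R(f)=\sqrt n\langle W_n,f-f_0\rangle-\frac n2\|f-f_0\|^2+o_P(1), \tag{12}
$$

*and $\|f-f_0\|_M\le C(\|f-f_0\|+n^{-2})$.*

*Proof.* (a) For large $C_1$, the first three conditions fail with prior probability $O(n^{-A})$. By (7) we may assume them. Then $f$ is entire in the continuous covariates and bounded by a power of $n$ on the polydisc of radius $4$.

Let $V_D$ be the space of functions on $\mathbb X$ that are polynomials of degree at most $D$ in the continuous covariates. By Cauchy's estimates, $f-f_0$ is within $n^{-2}$, in $\|\cdot\|_M$, of some $g\in V_D$ with $D=O(\log n)$. Legendre expansion and Markov's inequality for polynomials give $\|g\|_M\le CD^C\|g\|$ on $V_D$.

Take an orthonormal basis $(\psi_v)$ of $V_D$, and put $W_n=n^{-1/2}\sum_{i,v}\xi_i\psi_v(\mathbf x_i)\psi_v$. Then $\mathbb E\|W_n\|^2=\dim V_D$. By Chebyshev's inequality, the empirical Gram matrix of the basis is $I+O_P(D^Cn^{-1/2})$. Hence, uniformly,

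$$
\log R(f)=\sqrt n\langle W_n,g\rangle-\frac n2\|g\|^2\{1+O_P(D^Cn^{-1/2})\}+o_P(1). \tag{13}
$$

For large $C_2$, with probability tending to one, $R(f)\le n^{-A}$ whenever $\|f-f_0\|_M>\delta_n$.

It remains to exclude $\lambda_l>n^{-\eta}$ for a continuous $l$. Since $f_0$ is nonconstant, for each $\beta_0$ there is a point where $|f_0-\beta_0|\ge c$. Let $g$ now be the restriction of $f_0-\beta_0$ to the segment through that point in direction $l$. Put $k=\deg f_0$ and $N=4A$.

For $P\in\mathcal P_{N-1}$, the polynomial $P(T)t^i$ is monic of degree $i+N-1$, with coefficients $O(\lambda_*^{-N})$. Back substitution gives $\sup|P(T)g|\ge c\lambda_*^{Nk}$. For small $\eta$, Lemma 1 therefore applies and yields

$$
\bar\Pi_S(\|f-f_0\|_M\le\delta_n,\ \lambda_l>n^{-\eta})\le C\delta_n^Nn^{\eta N^2(2k+1)}=O(n^{-A}).
$$

Here we took $M\ge N$, which is no loss of generality. Equation (7) completes part (a).

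(b) Members of $\mathcal F_n$ are $O(n^{C_1})$ on the polydisc of radius $n^{\eta/2}$. Thus $D$ can be taken independent of $n$, and both claims follow from (13) and the norm inequality on $V_D$. ∎

## B Proof of Theorems 1 and 2

### B.1 Upper Bound for the Prior Mass

Fix an integer $m_*>\kappa_0$ and put $M=k+2m_*$. For small $\delta>0$, let $E_\delta=\{\|f-f_0\|_M\le\delta\}$. We use the segment on which $t=x_1$ and all other coordinates vanish. On it $f_0=h$, and $\lambda=\lambda_1$.

**Step 1: the polynomial forces large coefficients.** For $0\le m\le m_*$, we claim that

$$
\sup|P(T)(h-\beta_0)|\ge c\lambda_*^{-(k+m)}\qquad\text{for all }P\in\mathcal P_{k+2m},\ \beta_0\in\mathbb R. \tag{14}
$$

The polynomial $F=P(T)(h-\beta_0)$ has fixed degree and the same leading coefficient $h_k$ as $h$. This proves (14) when $\lambda$ is bounded away from zero.

For small $\lambda$, put $\sigma^2=1/(2\lambda)$. The expression $T^jt^i$ is a homogeneous polynomial of degree $i+j$ in $(t,\sigma)$, even in $\sigma$, with nonnegative coefficients. Its $\sigma^{i+j}$ coefficient is positive if $j\ge i$ and $i+j$ is even. Consequently, uniformly in $t$,

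$$
P(T)(h-h(0))=c_1h_k\sigma^{2(k+m)}+O(\sigma^{2(k+m-1)}),\qquad c_1>0.
$$

Since $k+2m$ is odd, $Q=P(T)1$ satisfies

$$
Q=O(\sigma^{k+2m-1}),\qquad Q'=\{c_2+o(1)\}\sigma^{k+2m-1},\qquad c_2>0.
$$

Thus $\sup|Q|\le C|Q(1)-Q(0)|$. Now $F=P(T)(h-h(0))+(h(0)-\beta_0)Q$. Comparing $F(1)$ with $F(0)$ gives

$$
|h(0)-\beta_0|\sup|Q|\le C\sup|F|+O(\sigma^{2(k+m-1)}).
$$

Hence $c_1|h_k|\sigma^{2(k+m)}\le C\sup|F|+O(\sigma^{2(k+m-1)})$, which proves (14).

Choose a large constant $C_0$. Given $\lambda$, let $m$ be the largest integer in $\{0,\dots,m_*\}$ with $\lambda_*^m\ge C_0\delta$. By (14), Lemma 1 applies with

$$
N=k+1+2m,\qquad L=c\lambda_*^{-(k+m)}.
$$

In particular, $B=|b_{j_1}|\ge c\lambda_*^{-(k+m)}/J$ on $E_\delta$.

**Step 2: the other continuous covariates.** Let $U$ be the set of irrelevant continuous covariates in $S$, and put $\theta_l=0$ for $l\in U$. For continuous $l\in S\setminus\{1\}$, on the segment,

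$$
\partial_lf=2\lambda_l\sum_jb_j\chi_{jl}e^{-\lambda(t-t_j)^2}. \tag{15}
$$

On $E_\delta$ this is within $\delta$ of $\theta_l$. Evaluate it at $t=t_{j_1}$. Given all $b_j$, all $t_j$ and the other centers, this confines $\chi_{j_1l}$ to an interval of length

$$
\frac{\delta}{\lambda_lB}\le \frac{CJ\delta\lambda_*^{k+m}}{\lambda_l}.
$$

If $\theta_l\ne0$, apply $T^{2m}$ to (15). We have $\sup|T^{2m}\theta_l|\ge c\lambda_*^{-m}$, while the error from (10) is at most $C\delta\lambda_*^{-2m}\le(C/C_0)\lambda_*^{-m}$. So $2\lambda_lJB\ge c\lambda_*^{-m}$, and the interval also has length at most $CJ\delta\lambda_*^m$.

Repeat the proof of Lemma 1(b), now also integrating over these coordinates of $\boldsymbol\chi_{j_1}$. They are uniform, the density bound for the $b_j$ does not depend on them, and neither does (9) once the $b_j$ are given. The bound in Lemma 1(b) is therefore multiplied by the interval lengths, each of which may be capped at one. All moments of $J$ are finite, so

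$$
\bar\Pi_S(E_\delta\mid\boldsymbol\lambda)\le
C\delta^N\lambda_*^{N(3k+2m)/2}
\prod_{l=2}^d\Big\{\delta\lambda_*^m\Big(1\wedge\frac{\lambda_*^k}{\lambda_l}\Big)\Big\}
\prod_{l\in U}\Big(1\wedge\frac{\delta\lambda_*^{k+m}}{\lambda_l}\Big). \tag{16}
$$

**Step 3: binary covariates.** Suppose that $m=0$, so $\lambda<C_0\delta$, and that a binary $l\in S$ has $\lambda_l>C_3\delta$ for a large constant $C_3\ge C_0$. We show that (16) gains a factor $\delta$.

Put $\rho=e^{-\lambda_l}$. For $v=0,1$, let $F_v$ be the sum of the kernel terms with $\chi_{jl}=v$, with their $l$th factor removed, restricted to the segment. Setting $x_l=0$ and $x_l=1$ shows that $F_0+\rho F_1$ and $\rho F_0+F_1$ are both within $\delta$ of $h-\beta_0$ in $C^k$. Each $(1+\rho)F_v$ is therefore within $2\delta/(1-\rho)\le1/C_0$ of $h-\beta_0$.

By (14) and Lemma 1(a), each of the two groups contains $k+1$ coefficients with

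$$
|\beta_j|\ge c\lambda^{-k}/J\ge c/(J\delta).
$$

At least one lies outside $\{j_1,\dots,j_N\}$, since $N=k+1$. This event has probability at most $CJ^3\delta$, and it concerns only coefficients on which we conditioned. The extra factor follows.

**Step 4: integration over $\boldsymbol\lambda$.** Use (3). Put $a=1/s$ and $r_c=|U|$, and let $r_b$ be the number of binary covariates in $S$. For $s\ge2$,

$$
\int_0^\infty(1\wedge z/x)\,x^{a-1}dx=Cz^a.
$$

The range $m=m_*$ contributes at most $C\delta^{k+1+2m_*}$, and this exponent exceeds $\kappa(S)$.

For $m<m_*$ we have $\lambda<(C_0\delta)^{1/(m+1)}$. Integrating (16) gives $C\delta^{e_m}$, where

$$
e_m=N+d-1+ar_c+\frac{N(3k+2m)/2+(d-1)(m+ak)+ar_c(k+m)+a}{m+1}.
$$

Direct calculation gives $e_0=\kappa(S)-ar_b$ and

$$
e_m-e_0=4m-\frac m{m+1}H,\qquad
H=\frac{(k-1)(3k-2)}2-(d-1)+a\{1+k(d-1)+(k-1)r_c\}.
$$

The quantity $a\{1+k(d-1)+(k-1)r_c+2r_b\}$ is an average of $s$ numbers and is less than $\max(k,2)$. Thus $H+2ar_b<2$ if $k=1$. If $k\ge3$, condition (4) gives

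$$
H+2ar_b<\tfrac32k(k-1)+2-d\le8.
$$

In either case, for $m\ge1$,

$$
e_m-\kappa(S)\ge4m-\frac m{m+1}(H+2ar_b)>4m-\frac{8m}{m+1}\ge0.
$$

The part of the range $m=0$ treated in Step 3 has exponent $e_0+1>\kappa(S)$.

On the remaining part, $\lambda_1$ and all the binary scale parameters are at most $C_3\delta$. Define $\omega_l(z)=\mathbf 1\{z\le C_3\}$ for these covariates, and $\omega_l(z)=1\wedge z^{-1}$ for the others. We have shown that, for every Borel set $\Lambda$,

$$
\bar\Pi_S(E_\delta,\ \boldsymbol\lambda\in\Lambda)\le
C\delta^{\kappa_0}\int_\Lambda\prod_{l\in S}\omega_l(\lambda_l/\delta^{w_l})\,\lambda_l^{a-1}\,d\boldsymbol\lambda
+C\delta^{\kappa(S)+c}. \tag{17}
$$

In particular, $\bar\Pi_S(E_\delta)\le C\delta^{\kappa(S)}$.

For Theorem 2, set $k=1$ and all $\lambda_l=\lambda$ in (16). The density of $\lambda$ is bounded, so the range $m=0$ contributes at most

$$
C\delta^{d+1}\int_0^{C_0\delta}\lambda^3\,d\lambda\le C\delta^{d+5}.
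$$

Each range $1\le m<m_*$ contributes at most $C\delta^{d+4+4m}$, and the last range is again negligible. Hence $\bar\Pi_S(E_\delta)\le C\delta^{d+5}$.

### B.2 Lower Bound for the Prior Mass

Put $\delta=n^{-1/2}$, and take $k+1$ kernels and no intercept. With $z_j=\beta_j\exp(-\sum_l\lambda_l\chi_{jl}^2)$,

$$
f(\mathbf x)=e^{-\sum_l\lambda_lx_l^2}\sum_jz_j\exp\Big(2\sum_l\lambda_l\chi_{jl}x_l\Big). \tag{18}
$$

Place the centers in fixed boxes as follows. The $t_j=\chi_{j1}$ lie in disjoint closed intervals, and all binary coordinates are zero. The sign $\varsigma_j$ of $h_k/\prod_{i\ne j}(t_j-t_i)$ is then fixed. For $2\le l\le d$, require $\chi_{jl}\ge2/3$ if $\varsigma_j\theta_l>0$, and $\chi_{jl}\le1/3$ otherwise. With probability tending to one, each box contains at least $cn$ data points. These choices then have prior probability at least $c$.

Take $\lambda_1\in[\delta/2,\delta]$. Writing $h=\sum_ih_it^i$, require

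$$
\Big|\frac{(2\lambda_1)^i}{i!}\sum_jz_jt_j^i-h_i\Big|\le\delta,\qquad 0\le i\le k. \tag{19}
$$

Inverting the Vandermonde matrix shows that $z_j$ has sign $\varsigma_j$ and size of order $\delta^{-k}$. The set (19) has volume of order $\delta^{k+1-k(k+1)/2}$. When all $\lambda_l=O(\delta)$, the conditional density of $\mathbf z$ on this set is of order $\delta^{2k(k+1)}$. The product of the two is $\delta^{(k+1)(3k+2)/2}$.

Since $\sum_jz_j=O(1)$, for $2\le l\le d$ the sum

$$
\sum_jz_j\chi_{jl}=\sum_jz_j(\chi_{jl}-\tfrac12)+O(1)
$$

has the sign of $\theta_l$ and order $\delta^{-k}$. Require $|2\lambda_l\sum_jz_j\chi_{jl}-\theta_l|\le\delta$. This places $\lambda_l$ in an interval at order $\delta^k$, of prior mass at least $c\delta^{1+ak}$. For irrelevant $l\in S$, require $\lambda_l\le\delta^{w_l}$.

Taylor expansion of (18) now gives $\|f-f_0\|_0\le C\delta$. Indeed, higher powers of $x_1$, products of $x_1$ with linear covariates, and irrelevant continuous covariates each contribute $O(\delta^{-k}\delta^{k+1})$. Products of linear covariates contribute $O(\delta^{-k}\delta^{2k})$. Binary covariates occur only in the first factor of (18), which is $1+O(\delta)$.

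Multiplying the prior masses gives, with probability tending to one,

$$
\Pi_S(\|f-f_0\|_0\le C\delta)\ge c\delta^{\kappa(S)}. \tag{20}
$$

For Theorem 2, let $\boldsymbol\theta\in\mathbb R^d$ be the slope vector. Count the ordered pairs of data points whose binary coordinates are zero and whose difference, in the relevant coordinates, is within $\delta$ of $\{v\boldsymbol\theta:c\le v\le2c\}$, for a small fixed $c$. This count has mean of order $n^2\delta^{d-1}$, which diverges for $d\le4$. Its variance is $O(n^2\delta^{d-1}+n^3\delta^{2(d-1)})$. With probability tending to one, the prior therefore picks such a pair as its centers with probability at least $c\delta^{d-1}$.

Take $\lambda\in[\delta/2,\delta]$ and impose (19), at a further cost of $c\delta^6$. For every $l\le d$,

$$
2\lambda\sum_jz_j\chi_{jl}=2\lambda z_1(\chi_{1l}-\chi_{2l})+O(\delta)=\theta_l+O(\delta).
$$

Thus (20) holds with exponent $d+5$.

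### B.3 The Marginal Likelihood

Let $\kappa$ denote $\kappa(S)$ for Theorem 1 and $d+5$ for Theorem 2. Equations (8) and (20) give $n^{-\kappa/2}=O_P(Z_S)$.

For the upper bound, apply Lemma 2 with $A>\kappa/2$. Uniformly on $G_n$,

$$
R(f)\le O_P(1)\exp(-cn\|f-f_0\|_M^2).
$$

Split $G_n$ into the shells $v-1\le\sqrt n\|f-f_0\|_M<v$. By Appendix B.1, the $\bar\Pi_S$-integral of the exponential over $G_n$ is at most

$$
Cn^{-\kappa/2}\sum_{v\ge1}v^\kappa e^{-c(v-1)^2}.
$$

Markov's inequality gives $Z_S=O_P(n^{-\kappa/2})$.

For the scale parameters, use (17) in each shell and substitute $\tau_l=n^{w_l/2}\lambda_l$. The part of the same integral with $\boldsymbol\tau$ in a set $\Lambda_n$ is at most

$$
Cn^{-\kappa/2}\Big\{\int_{\Lambda_n}\sum_{v\ge1}v^{\kappa_0}e^{-c(v-1)^2}\prod_{l\in S}\omega_l(\tau_l/v^{w_l})\,\tau_l^{a-1}\,d\boldsymbol\tau+o(1)\Big\}.
$$

The integrand is integrable and does not depend on $n$. For $\Lambda_n=\{\tau_l\notin[L_n^{-1},L_n]\}$, the bound is therefore $o(n^{-\kappa/2})$. Dividing by $Z_S$ completes the proof. ∎

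## C Proof of Theorem 3

**Missing covariates.** Let $k=\deg f_0$ and $\delta=n^{-1/2}$. Put centers in small fixed boxes around a unisolvent set for polynomials of degree $k$ in the covariates $S_0$. Take $\lambda_l\in[\delta/2,\delta]$ for $l\in S_0$.

There are $z_j=O(\delta^{-k})$ for which the sum in (18) has degree-$k$ Taylor polynomial $f_0$. Then $\|f-f_0\|_0=O(\delta)$, and this remains true if each $z_j$ moves by at most $\delta$. By (8), $Z_{S_0}\ge n^{-C}$ with probability tending to one.

Apply Lemma 2 with $A>C$. If $S\not\supseteq S_0$, then $G_n$ is eventually empty, so $S$ has vanishing posterior probability. For the other models we need only consider $G_n$.

**Removing one covariate.** Let $S\supseteq S_0$, $u\in S\setminus S_0$ and $S'=S\setminus\{u\}$. In each case covered by the theorem, we show that

$$
\int_{G_n}R\,d\Pi_S=o_P(Z_{S'})+o_P(Z_S). \tag{21}
$$

This makes the posterior probability of $S$ vanish, which suffices.

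Let $\bar f$ be the average of $f$ over $X_u$. It has the form (1) for model $S'$, with coefficients

$$
\bar\beta_j=c_j\beta_j,\qquad c_j=\mathbb E\,e^{-\lambda_u(X_u-\chi_{ju})^2}\in[e^{-\lambda_u},1].
$$

On $G_n$, both $f$ and $\bar f$ lie in $\mathcal F_n$, and $f-\bar f$ is orthogonal to $\bar f-f_0$. By (12),

$$
R(f)\le e^{\|W_n\|^2/2+o_P(1)}R(\bar f)=O_P(1)\,R(\bar f). \tag{22}
$$

Multiplying a centered Cauchy variable by $c>0$ increases its density by a factor of at most $\max(c,1/c)$. So if $\lambda_u$ is at most a fixed negative power of $n$, and $J$ is bounded as in $G_n$, the density of $\bar{\boldsymbol\beta}$ is eventually at most twice the prior density of the coefficients.

Under (6), the parameters $\lambda_u$ and $\boldsymbol\lambda_{S'}$ are independent, and the latter has its prior from model $S'$. Hence, for every $\zeta>0$,

$$
\int_{G_n\cap\{\lambda_u\le n^{-\zeta}\}}R\,d\Pi_S=O_P(n^{-a\zeta}Z_{S'}). \tag{23}
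$$

Taking $\zeta=\eta$ proves (21) for continuous $u$ under (6).

**Continuous $u$ under (2) or (3).** Let $B=\max_{j\ge1}|\bar\beta_j|$, attained at $j_1$. On $G_n$, each $l\in S_0$ has $\sup|\partial_lf|\ge c$, so

$$
\lambda_l\ge c/(JB). \tag{24}
$$

Evaluate $\partial_uf$ at the point that has $x_u=0$ and otherwise agrees with $\boldsymbol\chi_{j_1}$. With $\bar{\boldsymbol\beta}$ fixed, the only term involving $\chi_{j_1u}$ is

$$
2\lambda_u\bar\beta_{j_1}\chi_{j_1u}\exp(-\lambda_u\chi_{j_1u}^2)/c_{j_1}.
$$

Its derivative in $\chi_{j_1u}$ is $2\lambda_u\bar\beta_{j_1}\{1+O(\lambda_u)\}$. Column $u$ of the design is independent of the other columns and the responses, and it does not enter $R(\bar f)$ or $Z_{S'}$. Averaging over this column, the requirement $|\partial_uf|\le\delta_n$ has probability at most

$$
1\wedge\frac{2\delta_n}{\lambda_uB}. \tag{25}
$$

Under (2), inequality (24) bounds (25) by $CJ\delta_n$. The density of $\lambda$ in model $S$ is at most twice that in model $S'$. Equation (22) and the conditional Markov inequality give (21).

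Under (3), put $\zeta=1/(2s)$. We first discard the part of $G_n$ where some $l\in S'$ has $\lambda_l<n^{-1/2-\zeta}/B$. There $\lambda_lB'\le2n^{-1/2-\zeta}$, where $B'=\max_{j\ge1}|\beta_j|$, and eventually $B'\ge1$ by (24).

Multiply $\lambda_l$ by $n^{\zeta/2}$, keeping the other parameters fixed. This keeps $f$ in $\mathcal F_n$ and moves it by at most $2Jn^{-1/2-\zeta/2}$. By (12), $\log R$ changes by $o_P(1)$. The map is injective and multiplies prior mass by at least $cn^{\zeta/(2s)}$. The discarded part therefore contributes $o_P(Z_S)$.

On the rest, apply (24) to one relevant covariate and the new lower bound to the other $s-2$ members of $S'$. The ratio of the densities of $\boldsymbol\lambda_{S'}$ in the two models is

$$
C\prod_{l\in S'}\lambda_l^{-1/\{s(s-1)\}}\le B^{1/s}\,n^{(1/2+\zeta)(s-2)/\{s(s-1)\}+o(1)}.
$$

Integrating (25) over $\lambda_u$ gives at most $C(\delta_n/B)^{1/s}$. The powers of $B$ cancel. The product is a negative power of $n$, because $(1/2+\zeta)(s-2)/(s-1)<1/2$. As before, (22) and the conditional Markov inequality give (21). This proves part (a).

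**Binary $u$ under (6).** By (23) we may assume $\lambda_u>n^{-1/10}$. Fix the design and $\lambda_u$, and put $\rho=e^{-\lambda_u}$. For $v=0,1$, let $F_v$ be the sum of the kernel terms with $\chi_{ju}=v$, with their $u$th factor removed. Then

$$
\bar f=\beta_0+q_0F_0+q_1F_1,\qquad q_v=\mathbb E\,e^{-\lambda_u(X_u-v)^2}\in[c,1].
$$

As in Step 3 of Appendix B.1, on $G_n$ we have, uniformly on $\mathbb X$,

$$
(1+\rho)F_v=f_0-\beta_0+O(n^{-2/5+o(1)}). \tag{26}
$$

For $t=in^{-3/10}$ with integer $1\le i\le n^{1/10}$, define a map $\Phi_t$ into model $S'$. It deletes covariate $u$ and multiplies the coefficients of the two groups by $q_0+t$ and $q_1-t$. The resulting function is

$$
\bar f+t(F_0-F_1)=\bar f+O(n^{-3/5+o(1)}),
$$

and it lies in $\mathcal F_n$. By (12) and (22), $R(f)\le O_P(1)R(\Phi_tf)$, uniformly in $t$ and $\lambda_u$. The image of the prior on $G_n$ has density at most $C^J=n^{o(1)}$ relative to $\Pi_{S'}$.

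The images for different $t$ are disjoint. To see this, choose a point, depending only on $\beta_0$, at which $|f_0-\beta_0|\ge c$. By (26), the ratio of the two group sums of the image at that point is

$$
\frac{q_0+t}{q_1-t}\,\{1+O(n^{-2/5+o(1)})\}.
$$

This determines $t$ on a grid of spacing $n^{-3/10}$.

Summing over $t$ and then integrating over $\lambda_u$ gives

$$
\int_{G_n\cap\{\lambda_u>n^{-1/10}\}}R\,d\Pi_S=O_P(n^{-1/10+o(1)}Z_{S'}).
$$

This proves (21), and hence part (b). ∎
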